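\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\title{Sharp conditions on the sampling interval, the dimension and the
moments for two step estimation via the Dantzig selector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when variable selection by the Dantzig selector, followed by a
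second estimation step, can yield the efficient Gaussian limit in $\ell^2$
established by Fujimori and Tsukuda. For diffusion models with unknown
volatility, observed $n$ times at interval $\Delta_n$, their theorem
requires $n\Delta_n^2\to0$. For linear drifts satisfying a smoothing
condition, which covers reversible Markov and Ornstein--Uhlenbeck
covariates, we prove that the limit is attainable if and only if
$\Delta_n\log n\to0$. For regression and time series models with $p$
covariates, we remove all structural assumptions on the conditional
variance. An estimator that treats the covariates symmetrically can be
efficient for all stationary ergodic linear models satisfying a design
condition if and only if $\log p=o(n)$ and the errors obey a moment
condition stronger than finite variance.
\end{abstract}

\section{Introduction}

A sparse estimator is often only a first step: it selects a small model,
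in which a second estimator is computed for inference. Fujimori and
Tsukuda (2024), cited below as FT, developed this approach for stochastic
processes, using the Dantzig selector of Cand\`es and Tao (2007) and the
$Z$-estimation theory of Nishiyama (2009). In this paper, we weaken the
assumptions of their main theorem to conditions that cannot be weakened
further.

Their theorem is easiest to describe in the linear model
\begin{equation}\label{model}
X_t=\theta_0^\top Z_{t-1}+u_t,\qquad \E[u_t|\F_{t-1}]=0,\qquad
\E[u_t^2|\F_{t-1}]=\sigma_t^2,
\end{equation}
where the dimension $p$ may diverge and the support $T_0$ of $\theta_0$
has fixed size $s$. Put $D_t=Z_{t-1,T_0}$. FT estimate $T_0$ and then
apply weighted least squares with estimated weights. They prove that
\begin{equation}\label{limit}
\sqrt n(\tilde\theta_n-\theta_0)\to^d\mathcal N_{T_0}(\Sigma)
\quad\text{in }\ell^2
\end{equation}
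with $\Sigma=\E[D_tD_t^\top/\sigma_t^2]^{-1}$. Here
$\mathcal N_{T_0}(\Sigma)$ is the law of a sequence that is
$\mathcal N_s(0,\Sigma)$ on $T_0$ and zero elsewhere. Their Theorems 2.9,
3.10 and 4.9 are the versions for regression, time series and diffusion
models. In each, the variance depends only on the active covariates, is
bounded away from zero, belongs to a class with finite entropy integral,
and is assumed to have a consistent estimator.

In Sections \ref{sec:lin} and \ref{sec:ts}, we remove these four
assumptions. Adaptation to an unknown variance function of finitely many
variables was studied by Robinson (1987), Hidalgo (1992) and Wefelmeyer
(1996). Kuersteiner (2002) allows dependence on the infinite past, with
efficiency among linear instruments. In high dimensions, Sharpnack and
Kolar (2014) assume a sparse log-linear variance, and Zhou and Zhang
(2026) learn a covariance that depends nonparametrically on selected
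covariates. Here $\sigma_t^2$ may be any measurable function of the entire
past of infinitely many covariates, it may vanish, and no mixing is assumed.

In Section \ref{sec:diff}, we treat diffusion models observed at interval
$\Delta=\Delta_n$. Like Nishiyama (2009), FT need $n\Delta^2\to0$.
For parametric diffusions, Kessler (1997) needs only $n\Delta^q\to0$ for
some fixed $q$. Kristensen (2010) treats scalar semiparametric diffusions
at a fixed interval. Both use the generator of the observed process,
which is unavailable when the covariates and the volatility are not
modelled. In high dimensions, Marushkevych et al.\ (2025) prove an oracle
property for continuous observations with known diffusion coefficient,
and Amorino et al.\ (2024) bound the error of the Lasso for discrete
observations. Difference schemes of fixed order have been used to reduce
discretization bias by S\"oderstr\"om et al.\ (1997) and Wanner and
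Mezi\'c (2024). We combine a scheme of order $\log n$ with delayed
instruments.

Our contributions are as follows. First, under a smoothing condition, we
replace $n\Delta^2\to0$ by $\Delta\log n\to0$ and prove that this is
necessary (Theorems \ref{thm:diff} and \ref{thm:difflower}). The
admissible time span $n\Delta$ thus grows from $o(1/\Delta)$ to
$\exp\{o(1/\Delta)\}$. Second, we prove \eqref{limit} under arbitrary
heteroskedasticity when $\log p=o(n)$ and the errors have slightly more
than two moments (Theorems \ref{thm:main} and \ref{thm:ts}). Third, we
prove that both of these conditions are necessary (Theorem \ref{thm:iff}).
As in FT, the limits are pointwise and $s$ is fixed; see Gauss and Nagler
(2024) for diverging $s$. Our diffusion results concern drifts that are
linear in the parameter. The longer proofs are collected in
Section \ref{sec:proofs}.

We write $|\cdot|$ for the Euclidean or Frobenius norm,
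$\langle A,B\rangle=\tr A^\top B$, $\Phi$ for the standard normal
distribution function and $\TV$ for total variation distance. Finite
vectors are embedded in $\ell^2$ by appending zeros. Estimators are set to
zero where they are undefined. For a $p\times p$ matrix $V$, put
\[
F_\infty(V)=\inf\left\{\frac{v^\top Vv}{\|v_{T_0}\|_1\|v\|_\infty}:
v\ne0,\ \|v_{T_0^c}\|_1\le\|v_{T_0}\|_1\right\}.
\]

\section{Two step estimation for linear regression models}\label{sec:lin}

Let $p=p_n$ be nondecreasing, and let the coordinates of $Z_t$ be indexed
by $\bigcup_n\{1,\dots,p_n\}$. Consider \eqref{model} with
$\F_t=\sigma(X_r,Z_r:r\le t)$ and $s\ge1$. For $t=1,\dots,n$, we observe
$X_t$ and the first $p$ coordinates of $Z_{t-1}$. With these coordinates,
define
\[
\psi_n(\theta)=\frac1n\sum_{t=1}^nZ_{t-1}(X_t-\theta^\top Z_{t-1}),\qquad
V_n=\frac1n\sum_{t=1}^nZ_{t-1}Z_{t-1}^\top .
\]

\begin{assumption}\label{as:model}
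\begin{itemize}
\item[(i)] The process $\{(X_t,Z_t)\}_{t\in\mathbb Z}$ is strictly
stationary and ergodic, $\E u_t^2<\infty$ and $\E[u_t|\F_{t-1}]=0$.
\item[(ii)] We have $\max_j(V_n)_{jj}=O_p(1)$, and
$\Prob(F_\infty(V_n)>\delta)\to1$ for some $\delta>0$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:rate}
We have $\log p=o(n)$, and $\E[u_t^2\varphi(u_t^2)]<\infty$ for a given
unbounded nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$.
\end{assumption}

The single choice $\varphi(x)=\log(e+x)$ covers all errors having a moment
of some order greater than two. Put
\[
\eps=\sqrt{\log(p+1)/n},\qquad M=\eps^{-1/4},\qquad
k=\bigl\lceil\min\{\eps^{-1/20},\varphi(M)^{1/4}\}\bigr\rceil .
\]
Since $\varphi(M)\E(u_t^2-M)_+\le
\E[u_t^2\varphi(u_t^2)1_{\{u_t^2>M\}}]\to0$, we have
\begin{equation}\label{tuning}
k\to\infty,\qquad n^{-1/2}=O(\eps),\qquad k^8M^2\eps\to0,\qquad
k^4\E(u_t^2-M)_+\to0 .
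\end{equation}
The Dantzig selector minimizes $\|\theta\|_1$ subject to
$\|\psi_n(\theta)\|_\infty\le\lambda_n$. Let $\hat T_n$ be the set of $j$
such that $|\theta_j|>\tau_n$ for some minimizer $\theta$. We take
$\lambda_n=k^{-2}$ and $\tau_n=k^{-1}$.

\begin{thm}\label{thm:select}
Under Assumptions \ref{as:model} and \ref{as:rate}, with probability
tending to one, every minimizer is within $4\lambda_n/\delta$ of
$\theta_0$ in the $l_\infty$ norm, and $\hat T_n=T_0$.
\end{thm}

\begin{proof}
Let $u_t'$ be $u_t$ clipped to $[-\sqrt M,\sqrt M]$, and put
$\xi_t=u_t'-\E[u_t'|\F_{t-1}]$. By Hoeffding's lemma, the partial products
of $\exp(bZ_{t-1,j}\xi_t-b^2MZ_{t-1,j}^2/2)$ form a supermartingale for
each real $b$. Hence, for $y,C>0$,
\[
\Prob\Bigl(\Bigl\|\frac1n\sum_tZ_{t-1}\xi_t\Bigr\|_\infty>yC\sqrt M\eps,\
\max_j(V_n)_{jj}\le C^2\Bigr)\le2p(p+1)^{-y^2/2}.
\]
Also $\E(u_t-\xi_t)^2\le\E(u_t-u_t')^2\le\E(u_t^2-M)_+$. The
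Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{maximal}
\Bigl\|\frac1n\sum_tZ_{t-1}u_t\Bigr\|_\infty
=O_p\Bigl(\sqrt M\eps+\sqrt{\E(u_t^2-M)_+}\Bigr),
\end{equation}
which is $o_p(\lambda_n)$. The rest is the argument for Theorem 2.2 of FT.
When $\theta_0$ is feasible, the error $v$ of a minimizer satisfies
$\|v_{T_0^c}\|_1\le\|v_{T_0}\|_1$ and $\|V_nv\|_\infty\le2\lambda_n$.
If also $F_\infty(V_n)>\delta$, then
$\delta\|v_{T_0}\|_1\|v\|_\infty\le v^\top V_nv\le4\lambda_n\|v_{T_0}\|_1$.
Selection consistency follows from $\lambda_n=o(\tau_n)$ and $\tau_n\to0$.
\end{proof}

We next write the efficiency bound of Godambe (1985) and Chamberlain (1987)
in a form that allows $\sigma_t=0$. Assumption \ref{as:model}(ii) implies
\begin{equation}\label{nondeg}
\Prob(v^\top D_t\neq0)>0\quad\text{for all }v\in\R^s\setminus\{0\}.
\end{equation}
For $a>0$, put $v_{a,t}=\{\sigma_t^2+a(1+|D_t|^2)\}^{-1}$ and
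$\I_a=\E[v_{a,t}D_tD_t^\top]$. These matrices are positive definite and
increase as $a\downarrow0$. Define
\begin{equation}\label{bound}
\Sigma=\lim_{a\downarrow0}\I_a^{-1},\qquad
A_t^*=\sigma_t^{-2}\Sigma D_t1_{\{\sigma_t>0\}}.
\end{equation}
If $\sigma_t>0$ and $\E[|D_t|^2/\sigma_t^2]<\infty$, then $\Sigma$ is the
covariance matrix of FT. From now on, $\Sigma$ in \eqref{limit} is defined
by \eqref{bound}.

\begin{lem}\label{lem:bound}
We have $\sigma_t^2A_t^*=\Sigma D_t$ a.s.\ and
$\E[\sigma_t^2A_t^*A_t^{*\top}]=\Sigma$. If $A$ is $\F_{t-1}$-measurable,
$\E[AD_t^\top]=I$ and $\E[\sigma_t^2|A|^2]<\infty$, then
$\E[\sigma_t^2AA^\top]\succeq\Sigma$.
\end{lem}

\begin{proof}
For $x\in\R^s$, we have
$\E[v_{a,t}(x^\top\I_a^{-1}D_t)^2]=x^\top\I_a^{-1}x$. Fatou's lemma shows
that $x^\top\Sigma D_t=0$ a.s.\ on $\{\sigma_t=0\}$ and that
$\E[\sigma_t^2(x^\top A_t^*)^2]\le x^\top\Sigma x$. For the reverse
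inequality, let $a\downarrow0$ in
\[
0\le\E[v_{a,t}\{x^\top(\I_a^{-1}-\Sigma)D_t\}^2]
\le x^\top\I_a^{-1}x-2x^\top\Sigma x+\E[\sigma_t^2(x^\top A_t^*)^2].
\]
Finally,
$\E[\sigma_t^2(A-A_t^*)(A-A_t^*)^\top]=\E[\sigma_t^2AA^\top]-\Sigma$.
\end{proof}

The second step estimates the coordinates in $\hat T_n$ and sets the others
to zero. We describe it on the event $\hat T_n=T_0$, and write
$\vartheta_0=\theta_{0T_0}$. Put $L_t=1+|D_t|$. Let $\bar\vartheta$ be the
least squares estimator with weights $L_t^{-2}$, rounded down to the grid
$n^{-1/2}\mathbb Z^s$. By \eqref{nondeg}, the ergodic theorem and
$\E u_t^2<\infty$, it is $\sqrt n$-consistent. Put
$\bar u_t=X_t-\bar\vartheta^\top D_t$ and $\bar D_t=D_t$; the two
regressors will differ in Section \ref{sec:ts}. We use only the bounds
\begin{equation}\label{envelope}
\begin{gathered}
|D_t|\vee|\bar D_t|\le L_t,\qquad
|\bar D_t-D_t|\vee|\bar u_t-u_t|\le L_t|\bar\vartheta-\vartheta_0|,\\
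|\bar u_t-u_t+D_t^\top(\bar\vartheta-\vartheta_0)|
\le L_t|\bar\vartheta-\vartheta_0|^2 .
\end{gathered}
\end{equation}
Set $q_t=\bar u_t^2\wedge M$ and
\[
\Gamma_n=\frac1n\sum_t\frac{\bar D_t\bar D_t^\top}{L_t^2},\qquad
R=2+\Bigl\lceil\frac1n\sum_t
\frac{|\Gamma_n^{-1}\bar D_t|^2\bar u_t^2}{L_t^4}\Bigr\rceil .
\]

Let $g_1=0,g_2,\dots$ list the nonnegative step functions on $\R^d$,
$d\ge1$, that take rational values on finitely many rectangles with
rational vertices and vanish elsewhere. A \emph{candidate weight} is a
sequence
\[
f_t=g_i(\zeta_t)1_{\{L_t\le m\}}\quad(t>k),\qquad f_t=0\quad(t\le k).
\]
Here $i,m\le k$ are positive integers, $g_i$ is bounded by $k$ and has at
most $k$ arguments, and $\zeta_t$ is any fixed selection of arguments from
$\{X_{t-l},Z_{t-l,j}:1\le l\le k,\ j\le p\}$. The family $\mathcal E$ of
candidates has at most $k^2\{k(p+1)\}^k$ members, so
$\log\#\mathcal E\le5k^2n\eps^2$.

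Let $\Pi_R$ be the projection onto
$\{\Lambda\in\R^{s\times s}:|\Lambda|\le R\}$. Starting from
$\Lambda_1=0$, compute
\begin{equation}\label{recursion}
\begin{aligned}
w_t&=\frac{\sum_{f\in\mathcal E}f_t\exp\{-\eps\sum_{r<t}\ell_r(f_r)\}}
{\sum_{f\in\mathcal E}\exp\{-\eps\sum_{r<t}\ell_r(f_r)\}},&
\ell_t(w)&=|\Lambda_t\bar D_t|^2(w^2q_t-2w),\\
A_t&=w_t\Lambda_t\bar D_t,&
\Lambda_{t+1}&=\Pi_R\{\Lambda_t+\eps(I-A_t\bar D_t^\top)\}.
\end{aligned}
\end{equation}
The estimators of $\vartheta_0$ and $\Sigma$ are
\[
\tilde\theta_{n\hat T_n}=\bar\vartheta+\frac1n\sum_tA_t\bar u_t,\qquad
\hat\Sigma_n=\frac1n\sum_tq_tA_tA_t^\top .
\]
The recursion seeks instruments of least variance subject to
$n^{-1}\sum_tA_t\bar D_t^\top=I$, with multiplier $\Lambda_t$. The optimal
multiplier is $\Sigma$, which is finite even when the information is
infinite. Aggregating candidates in this way comes from universal
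prediction (Gy\"orfi and Ottucs\'ak, 2007), and online multipliers for
average constraints appear in Mahdavi et al.\ (2012).

\begin{prop}\label{prop:key}
Suppose that Assumptions \ref{as:model}(i) and \ref{as:rate},
\eqref{nondeg} and \eqref{envelope} hold. Run \eqref{recursion} on $T_0$
with a nonrandom $\bar\vartheta=\vartheta_0+O(n^{-1/2})$ and a constant
$R>|\Sigma|$. Then
\[
\frac1n\sum_t\sigma_t^2|A_t-A_t^*|^2\to^p0,\qquad
J_n:=\frac1n\sum_tA_tD_t^\top\to^pI,\qquad\hat\Sigma_n\to^p\Sigma .
\]
\end{prop}

The proof is in Subsection \ref{sub:proof2}.

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:model} and \ref{as:rate}, we have
$\hat\Sigma_n\to^p\Sigma$ and
\begin{equation}\label{expansion}
\sqrt n(\tilde\theta_{nT_0}-\vartheta_0)
=\frac1{\sqrt n}\sum_tA_t^*u_t+o_p(1),
\end{equation}
and \eqref{limit} holds.
\end{thm}

\begin{proof}
First take $\bar\vartheta$ and $R$ as in Proposition \ref{prop:key}.
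Then $A_t$ is predictable, is bounded by $Rk^2$, and vanishes unless
$L_t\le k$. By \eqref{envelope},
\[
\sqrt n(\tilde\theta_{nT_0}-\vartheta_0)
=(I-J_n)\sqrt n(\bar\vartheta-\vartheta_0)
+\frac1{\sqrt n}\sum_tA_tu_t+O(k^3/\sqrt n).
\]
The proposition and Lenglart's inequality give \eqref{expansion}.

For the actual $\bar\vartheta$ and $R$, we use Le Cam's discretization
argument. By \eqref{envelope} and the ergodic theorem,
$\Gamma_n\to^p\Gamma=\E[D_tD_t^\top/L_t^2]$, and the average defining $R$
converges to $\E[\sigma_t^2|\Gamma^{-1}D_t/L_t^2|^2]$. This is at least
$\tr\Sigma\ge|\Sigma|$ by Lemma \ref{lem:bound}. Thus, with limiting
probability as close to one as desired, $(\bar\vartheta,R)$ equals one of
finitely many nonrandom sequences covered by the proposition. A union
bound gives \eqref{expansion} and $\hat\Sigma_n\to^p\Sigma$. Finally,
\eqref{limit} follows from Theorem \ref{thm:select}, Lemma \ref{lem:bound}
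and the central limit theorem for stationary ergodic martingale differences.
\end{proof}

Call an estimator \emph{equivariant} if permuting the observed covariates
permutes its components in the same way. Our estimator is equivariant.
Without this requirement, a pointwise theorem would say nothing about
dimension, since one could discard all but the first $\log n$ covariates.

\begin{thm}\label{thm:iff}
Let $p_n\ge2$ and $\varphi:[0,\infty)\to[1,\infty)$ be nondecreasing. The
following are equivalent.
\begin{itemize}
\item[(a)] Some equivariant sequence of estimators satisfies \eqref{limit}
for every model with Assumption \ref{as:model} and
$\E[u_t^2\varphi(u_t^2)]<\infty$.
\item[(b)] $\log p_n=o(n)$ and $\varphi$ is unbounded.
\end{itemize}
\end{thm}

Theorem \ref{thm:main} shows that (b) implies (a). The converse is proved
in Subsection \ref{sub:proof2}.

\begin{rem}
\begin{itemize}
\item[(i)] Theorem \ref{thm:iff} does not conflict with FT, whose model
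supplies a known bound $\sigma_t^2\ge c>0$. With such a bound and
$\E[|D_t|^2u_t^2]<\infty$, our second step needs no $\varphi$ either.
Take $k=\lceil\eps^{-1/20}\rceil$ and keep only the $g_i$ bounded by $1/c$.
These still approximate $v_{a,t}$, and the truncation error in
\eqref{qsigma} below has mean at most
$R^2c^{-2}\E[|D_t|^2(u_t^2-M)_+]\to0$.
\item[(ii)] The number of candidates grows like $p^k$. The integer $k$ may
be chosen to diverge arbitrarily slowly, but we do not claim a polynomial
running time.
\end{itemize}
\end{rem}

\section{Applications to time series models}\label{sec:ts}

\subsection{Nonlinear models}

Let $X_t=S(Z_{t-1};\theta_0)+u_t$, where $Z_{t-1}$ collects covariates and
functions of lagged responses. For $\theta$ supported on $T_0$ with
$\theta_{T_0}=\vartheta$, suppose that $S_t(\vartheta)=S(Z_{t-1};\theta)$
depends on the covariates only through $Z_{t-1,T_0}$. Put
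$D_t=\partial S_t(\vartheta_0)$, and define $\Sigma$ and $A_t^*$ by
\eqref{bound}.

\begin{assumption}\label{as:ts}
\begin{itemize}
\item[(i)] The function $S_t$ is twice continuously differentiable on a
known compact convex set $\Theta_{T_0}$ having $\vartheta_0$ in its
interior, and \eqref{nondeg} holds.
\item[(ii)] A selector with $\Prob(\hat T_n=T_0)\to1$ and a
$\sqrt n$-consistent estimator of $\vartheta_0$ are available.
\end{itemize}
\end{assumption}

In the setting of FT, condition (ii) is supplied by their Dantzig selector
and their unweighted refit. Let $\bar\vartheta$ be the estimator in (ii),
rounded as before, and run the second step with
\[
\bar u_t=X_t-S_t(\bar\vartheta),\qquad
\bar D_t=\partial S_t(\bar\vartheta),\qquad
L_t=1+\sup_{\Theta_{T_0}}(|\partial S_t|+|\partial^2S_t|).
\]

\begin{thm}\label{thm:ts}
Under Assumptions \ref{as:model}(i), \ref{as:rate} and \ref{as:ts}, the
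conclusions of Theorem \ref{thm:main} hold.
\end{thm}

\begin{proof}
Taylor's formula gives \eqref{envelope} when
$\bar\vartheta\in\Theta_{T_0}$, an event of probability tending to one.
The proof of Theorem \ref{thm:main} used linearity only to obtain
\eqref{nondeg}, \eqref{envelope} and Assumption \ref{as:ts}(ii).
\end{proof}

\subsection{Example: Autoregressive models of large order}

\begin{prop}\label{prop:ar}
Let $X_t=\sum_{j\in T_0}\theta_{0j}X_{t-j}+u_t$ be a causal stationary
autoregression, driven by stationary ergodic martingale differences with
$0<\E u_t^2<\infty$. Let $Z_{t-1,j}=X_{t-j}$ and $p=O(n)$. Then
Assumption \ref{as:model} holds.
\end{prop}

See Subsection \ref{sub:proof2}. Hence any error moment of order greater
than two suffices for lag selection and efficient estimation. This
includes GARCH errors with such a moment. Their conditional variance
depends on the infinite past, which Assumption 3.5 of FT excludes.

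\section{Applications to models of diffusion processes}\label{sec:diff}

\subsection{Efficient estimation with a slowly decreasing sampling interval}

Consider
\begin{equation}\label{sde}
dX_t=S_t\,dt+\sigma_t\,dW_t,\qquad S_t=\theta_0^\top Z_t,
\end{equation}
where $W$ is an $\{\F_t\}$-Brownian motion and $Z$ and $\sigma$ are
progressively measurable. The covariates may include functions of $X_t$.
The volatility need not be a function of observed variables. We observe
$X$ and the first $p$ coordinates of $Z$ at $t_i=i\Delta$, $0\le i\le n$,
where $\Delta\to0$ and $t_n=n\Delta\to\infty$. Put $D_t=Z_{t,T_0}$,
$\I=\E[D_0D_0^\top/\sigma_0^2]$ and
\[
Y_i=\frac{X_{t_{i+1}}-X_{t_i}}\Delta,\qquad
\psi_n(\theta)=\frac1n\sum_{i<n}Z_{t_i}(Y_i-\theta^\top Z_{t_i}),\qquad
V_n=\frac1n\sum_{i<n}Z_{t_i}Z_{t_i}^\top .
\]

\begin{assumption}\label{as:diff}
There are a known constant $c>0$ and a constant $K$ such that the
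following hold.
\begin{itemize}
\item[(i)] The process $(D_t,\sigma_t)$ is strictly stationary and ergodic
with finite fourth moments, $\sigma_t^2\ge c$, and
$\|S_h-S_0\|_{L^2}\le K\sqrt h$ for $0<h\le1$.
\item[(ii)] We have $\log p=o(t_n)$,
$\max_{j\le p}n^{-1}\sum_{i<n}Z_{t_i,j}^4=O_p(1)$, and
$\Prob(F_\infty(V_n)>\delta)\to1$ for some $\delta>0$.
\item[(iii)] For every $t$, the map $h\mapsto\E[S_{t+h}|\F_t]$ from $(0,1]$
to $L^2$ is infinitely differentiable, and
\[
\bigl\|\partial_h^m\E[S_{t+h}|\F_t]\bigr\|_{L^2}\le K^{m+1}m!\,h^{-m},
\qquad m\ge1 .
\]
\end{itemize}
\end{assumption}

Conditions (i) and (ii) are of the kind imposed by FT, who require
$\log p=o(t_n^{1/2})$. Condition (iii) is the smoothing condition. It
concerns forecasts of the drift and allows rough paths. Suppose that
$S_t=f(\xi_t)$, where $\xi$ is a possibly unobserved stationary
$\{\F_t\}$-Markov process with invariant law $\pi$, and $f\in L^2(\pi)$.
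Then (iii) holds whenever the semigroup of $\xi$ is analytic on
$L^2(\pi)$. In particular it holds for reversible processes of any
dimension, by the spectral theorem and
$\lambda^me^{-\lambda h}\le m!\,h^{-m}$. It also holds for the
Ornstein--Uhlenbeck example of FT when the drift and covariance matrices
have bounded operator norms, since the forecast is then
$\theta_0^\top e^{hA}Z_t$ with drift matrix $A$.

Put $\rho_n=\sqrt\Delta+\sqrt{\log(p+1)/t_n}$, and define $\hat T_n$ as in
Section \ref{sec:lin} with $\lambda_n=\rho_n^{2/3}$ and
$\tau_n=\rho_n^{1/3}$. Let $B_r$ be the density of a sum of $r$
independent uniform variables on $[0,1]$, and set
\[
r=\lceil\log n\rceil+2,\qquad N=\lceil\sqrt{r/\Delta}\,\rceil,\qquad
a_j=B_r(j),\qquad b_j=B_{r+1}(j).
\]
We again describe the second step on $\{\hat T_n=T_0\}$. For
$N\le i\le n-N-r$, put
\[
\hat\sigma_i^2=c\vee\frac\Delta N\sum_{l=i-N}^{i-1}Y_l^2,\qquad
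A_i=\frac{D_{t_i}}{\hat\sigma_i^2}.
\]
Weighting by a local realized variance is familiar from high-frequency
regression (Li et al., 2017). With sums over this range of $i$, define
\[
J_n=\frac1n\sum_iA_i\sum_{j=1}^rb_jD_{t_{i+N+j}}^\top,\qquad
\tilde\theta_{n\hat T_n}
=J_n^{-1}\frac1n\sum_iA_i\sum_{j=1}^{r-1}a_jY_{i+N+j},\qquad
\tilde\theta_{n\hat T_n^c}=0 .
\]

\begin{thm}\label{thm:diff}
Let Assumption \ref{as:diff} hold and let $\Delta\log n\to0$. Then
$\Prob(\hat T_n=T_0)\to1$, $J_n\to^p\I$ and
\[
\sqrt{n\Delta}\,(\tilde\theta_n-\theta_0)\to^d\mathcal N_{T_0}(\I^{-1})
\quad\text{in }\ell^2 .
\]
Condition (iii) can be omitted if $n\Delta^2\log n\to0$, and in particular
in the regime $\Delta\asymp n^{-\zeta}$, $1/2<\zeta<1$, of FT.
\end{thm}

The proof is in Subsection \ref{sub:proof4}. Under (iii), every
$\zeta\in(0,1)$ is allowed, and so is $\Delta=(\log n)^{-2}$.

\subsection{Example: A Gaussian model in which the sampling condition is
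necessary}

Take $p=s=1$, $X_0=0$ and a constant unknown $\sigma$ in \eqref{sde}. Let
$Z$ be a centered stationary Gaussian process, independent of $W$, with
\[
\Cov(Z_0,Z_t)=e^{-|t|}+\int e^{-\lambda|t|}\mu(d\lambda).
\]
Let $\mathcal M$ be the set of triples $(\theta,\sigma^2,\mu)$ in which
$\theta,\sigma^2\in(1,2)$ and $\mu$ is a nonnegative measure on
$[1,\infty)$ with $\int\lambda\,d\mu<1$. Here
$\I=(1+\int d\mu)/\sigma^2\in(1/2,2)$.

Every such model satisfies Assumption \ref{as:diff} with $c=1$. Indeed,
$Z$ is ergodic and $\E(Z_h-Z_0)^2\le4h$. Moreover, we may write
\[
Z_t=U_t+\iint_{v\le t}\sqrt{2\lambda}\,e^{-\lambda(t-v)}G(d\lambda,dv),
\]
where $U$ is an Ornstein--Uhlenbeck process with covariance $e^{-|t|}$ and
$G$ is an independent Gaussian white noise with intensity
$\mu(d\lambda)dv$. In the filtration of $(W,U,G)$, the squared norm in
(iii) is
$\theta^2(e^{-2h}+\int\lambda^{2m}e^{-2\lambda h}d\mu)\le8(m!\,h^{-m})^2$.

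\begin{thm}\label{thm:difflower}
Let $\Delta\to0$ and $n\Delta\to\infty$.
\begin{itemize}
\item[(i)] There are estimators with
$\sqrt{n\Delta}(\hat\theta_n-\theta)\to^d\mathcal N(0,\I^{-1})$ at every
point of $\mathcal M$ if and only if $\Delta\log n\to0$.
\item[(ii)] If $\Delta\log n\to\infty$, then for all estimators and all
$x>0$,
\[
\liminf_n\sup_{\mathcal M}
\Prob\bigl(\sqrt{n\Delta}\,|\hat\theta_n-\theta|\ge x\bigr)\ge\tfrac12 .
\]
\end{itemize}
\end{thm}

The proof, in Subsection \ref{sub:proof4}, shows that small and rapidly
decaying components of $Z$ can imitate a change of $\theta$ over a number
of lags proportional to $\log t_n$. The loss of these lags is negligible
only when they cover a vanishing length of time.

\section{Proofs}\label{sec:proofs}

\subsection{Regret inequalities and approximation lemmas}

The first lemma consists of two known deterministic inequalities. Part (i)
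is Theorem 2.2 of Cesa-Bianchi and Lugosi (2006), rescaled. Part (ii) is
the projected gradient bound of Zinkevich (2003) with a constant step.

\begin{lem}\label{lem:regret}
\begin{itemize}
\item[(i)] If the $\ell_t$ are convex, $|\ell_t(f_t)|\le B$ for all $t$ and
$f\in\mathcal E$, and $w_t$ is as in \eqref{recursion}, then
\[
\sum_{t=1}^n\ell_t(w_t)\le\min_{f\in\mathcal E}\sum_{t=1}^n\ell_t(f_t)
+\frac{\log\#\mathcal E}\eps+\frac{n\eps B^2}2 .
\]
\item[(ii)] If $\Lambda_1=0$ and $\Lambda_{t+1}=\Pi_R(\Lambda_t+\eps G_t)$,
then
\[
R\Bigl|\sum_{t=1}^nG_t\Bigr|\le\sum_{t=1}^n\langle\Lambda_t,G_t\rangle
+\frac{R^2}{2\eps}+\frac\eps2\sum_{t=1}^n|G_t|^2 .
\]
\end{itemize}
\end{lem}

The second lemma follows from polynomial reproduction by B-splines
(Schoenberg, 1946).

\begin{lem}\label{lem:quad}
For $r\ge2$, both $(a_j)_{j=1}^{r-1}$ and $(b_j)_{j=1}^r$ are probability
vectors, and
\[
\mathcal Q(f):=\sum_{j=1}^{r-1}a_j\int_j^{j+1}f(x)\,dx-\sum_{j=1}^rb_jf(j)
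\]
vanishes on polynomials of degree less than $r$.
\end{lem}

\begin{proof}
The Fourier transform of $B_r$ has a zero of order $r$ at every nonzero
multiple of $2\pi$. If $q$ is a polynomial of degree less than $r$, the
continuous periodic function $\sum_jB_r(x+j)q(x+j)$ is therefore constant.
Thus $\sum_jB_r(j)q(j)=\int B_rq$, and likewise for $B_{r+1}$. The choice
$q=1$ gives the first claim. The choice $q(x)=\int_x^{x+1}f$ shows that
the first sum in $\mathcal Q(f)$ equals $\int B_{r+1}f$, as does the second.
\end{proof}

The third lemma is the source of the logarithm in
Theorem \ref{thm:difflower}. Put $\chi(x)=(1-e^{-x})/x$.

\begin{lem}\label{lem:moment}
There is an absolute constant $C_0$ with the following property. Let
$m\ge1$ be an integer, and let $y_{lj}\in[-1,1]$, $l=0,1,2$, $j\ge0$, vanish
for $j\ge m$. Then some signed measure $\nu$ on $[1,2]$, of total variation
at most $e^{C_0m}$, satisfies
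\[
\sum_{l=0}^2\sum_{j\ge0}
\Bigl|\int\chi(x)^le^{-jx}\nu(dx)-y_{lj}\Bigr|\le e^{-m}.
\]
\end{lem}

\begin{proof}
The arrays of integrals generated by such measures form a convex symmetric
subset of $\ell^1$. If the claim fails, the Hahn--Banach theorem gives
$c_{lj}\in[-1,1]$ with
\begin{equation}\label{dual}
\sum_{l,j}c_{lj}y_{lj}\ge e^{-m}+e^{C_0m}\beta,\qquad
\beta=\max_{[1,2]}|F|,
\end{equation}
where $F(x)=\sum_{l=0}^2\chi(x)^lc_l(e^{-x})$ and $c_l(z)=\sum_jc_{lj}z^j$.
In particular, $\beta\le3me^{-C_0m}$.

On the half-plane $\operatorname{Re}x>1/2$, the function $F$ is holomorphic
and bounded by an absolute constant $B$. The two-constants theorem gives
$|F(x)|\le B(\beta/B)^{\omega(x)}$, where $\omega$ is the harmonic measure
of the slit $[1,2]$ in this half-plane, extended by one on the slit. Since
$\omega$ is positive and continuous, there is an absolute $\gamma>0$ with
$|F(1+iy)|\le C\beta^\gamma$ for $0\le y\le6\pi$. Here and below, $C$
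denotes an absolute constant.

Fix $x=1+iy$ with $0\le y\le2\pi$. The points $x$, $x+2\pi i$ and
$x+4\pi i$ give the same $z=e^{-x}$ but three distinct values of $\chi$.
The values of $F$ at these points determine $c_0(z),c_1(z),c_2(z)$ through
a Vandermonde matrix, whose inverse is bounded in $y$ by compactness.
Hence $|c_l(z)|\le C\beta^\gamma$ on $|z|=e^{-1}$, and Cauchy's estimate
gives $|c_{lj}|\le Ce^j\beta^\gamma$. Now \eqref{dual} implies
$e^{-m}\le Ce^m(3me^{-C_0m})^\gamma$. For large $C_0$, this is false for
every $m\ge1$.
\end{proof}

\subsection{Proofs for Sections 2 and 3}\label{sub:proof2}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Recall that $A_t$ is predictable, $|A_t|\le Rk^2$, and $A_t=0$ unless
$L_t\le k$. We use \eqref{tuning} throughout.

\emph{Step 1: Removing the truncation.} We claim that
\begin{equation}\label{qsigma}
\frac1n\sum_t(q_t-\sigma_t^2)A_tA_t^\top\to^p0,\qquad
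\frac1n\sum_tA_t\bar D_t^\top-J_n\to0 .
\end{equation}
By \eqref{envelope}, the second difference is $O(k^3/\sqrt n)$, and
replacing $q_t$ by $u_t^2\wedge M$ in the first costs $O(k^5\sqrt{M/n})$.
Replacing $u_t^2\wedge M$ by its conditional mean costs
$O_p(k^4M/\sqrt n)$, by orthogonality of martingale differences. The
remaining truncation error has expected norm at most
$R^2k^4\E(u_t^2-M)_+$.

\emph{Step 2: Comparison with one candidate.} Put
$G_t=I-A_t\bar D_t^\top$. Then $|G_t|=O(k^3)$ and
$|\ell_t(f_t)|=O(k^4M)$ uniformly, and
\[
q_t|A_t|^2+2\langle\Lambda_t,G_t\rangle=\ell_t(w_t)+2\tr\Lambda_t .
\]
After division by $n$, all remainders in Lemma \ref{lem:regret} are
$O(k^8M^2\eps)$. Together with \eqref{qsigma}, this gives, for every
candidate $f$,
\begin{equation}\label{compare}
\Omega_n:=\frac1n\sum_t\sigma_t^2|A_t|^2+2R|I-J_n|
\le\frac1n\sum_t\{2\tr\Lambda_t+\ell_t(f_t)\}+o_p(1).
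\end{equation}

Fix $f_t=g_i(\zeta_t)1_{\{L_t\le m\}}$, with $i$, $m$ and the selection of
arguments independent of $n$. For large $n$, it agrees with a candidate at
all $t>k$. The sequence $H_t=(2f_t-f_t^2u_t^2)D_tD_t^\top$ is stationary,
ergodic and integrable, with mean
\[
H(f)=\E[(2f_t-f_t^2\sigma_t^2)D_tD_t^\top].
\]
By \eqref{envelope} and $u_t^2\wedge M\le u_t^2$, the right side of
\eqref{compare} is at most
\[
\frac1n\sum_t\{2\tr\Lambda_t-\langle\Lambda_t^\top\Lambda_t,H_t\rangle\}
+o_p(1).
\]
We may replace $H_t$ by $H(f)$ here. To see this, split time into blocks of
fixed length $b$, and freeze $\Lambda_t$ on each block. Since
$|\Lambda_{t+1}-\Lambda_t|=O(k^3\eps)\to0$ uniformly,
\[
\limsup_n\E\Bigl|\frac1n\sum_t
\langle\Lambda_t^\top\Lambda_t,H_t-H(f)\rangle\Bigr|
\le R^2\,\E\Bigl|\frac1b\sum_{t=1}^bH_t-H(f)\Bigr| .
\]
The right side vanishes as $b\to\infty$, by the mean ergodic theorem. If
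$H$ is positive definite, expanding $|\Lambda H^{1/2}-H^{-1/2}|^2\ge0$
gives $2\tr\Lambda-\langle\Lambda^\top\Lambda,H\rangle\le\tr H^{-1}$.
Hence $\Omega_n\le\tr H(f)^{-1}+o_p(1)$ whenever $H(f)\succ0$.

\emph{Step 3: Choice of the candidate.} Since $v_{a,t}\sigma_t^2\le1$, we
have $H(v_a)\succeq\I_a$. The variable $v_{a,t}$ is bounded and
$\F_{t-1}$-measurable. It is therefore a limit in probability of step
functions $g_i(\zeta_t)$ of finitely many past coordinates, with the same
bound. Apply dominated convergence, first along these step functions with
$m$ fixed, and then as $m\to\infty$. This shows that $H(f)$ can be made
arbitrarily close to $H(v_a)$. Letting $a\downarrow0$, we obtain
$(\Omega_n-\tr\Sigma)_+\to^p0$.

\emph{Step 4: Conclusion.} By Lemma \ref{lem:bound} and the ergodic theorem,
\[
\frac1n\sum_t\sigma_t^2|A_t-A_t^*|^2
=\frac1n\sum_t\sigma_t^2|A_t|^2-2\langle\Sigma,J_n\rangle+\tr\Sigma+o_p(1).
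\]
Since $\langle\Sigma,J_n\rangle\ge\tr\Sigma-|\Sigma||I-J_n|$, it follows that
\[
\frac1n\sum_t\sigma_t^2|A_t-A_t^*|^2+2(R-|\Sigma|)|I-J_n|
\le\Omega_n-\tr\Sigma+o_p(1).
\]
Both terms on the left are nonnegative, so both tend to zero. The claim on
$\hat\Sigma_n$ then follows from \eqref{qsigma}, the Cauchy--Schwarz
inequality and the ergodic theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Assume (a). In all models below, $T_0=\{1\}$, so the denominator in
$F_\infty$ equals $v_1^2$. Write $\hat\theta_n$ for the first component of
the estimator.

\emph{The dimension.} Suppose that $\log p_n\ge a^2n$ along a subsequence,
for some $a\in(0,1)$. Let $Z_{t1}$ be Bernoulli$(1/2)$ variables and
$\xi_{tj}$ random signs, all independent. Put $Z_{tj}=(1-Z_{t1})\xi_{tj}$
for $j\ge2$, and $X_t=Z_{t-1,1}+u_t$. Under $P_j$, $j\ge2$, let the $u_t$ be
conditionally independent given $Z$ and symmetric on $\{-1,0,1\}$, with
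\[
P_j(u_t\neq0\mid Z)=(1+aZ_{t-2,j})/2 .
\]
Let $P_0$ be the law with $a$ replaced by zero. The errors are bounded, and
$F_\infty(V_n)\ge n^{-1}\sum_tZ_{t-1,1}\to1/2$, so (a) applies. We have
$\Sigma^{-1}=1$ under $P_0$, whereas
$\Sigma^{-1}=\{1+(1-a^2)^{-1}\}/2>1$ under $P_j$.

For $2\le j\le p$, the likelihood ratio of the sample is
$\mathcal L_j=\prod_{t=2}^n\{1+aZ_{t-2,j}(2u_t^2-1)\}$. Under $P_0$, these
ratios are uncorrelated and have second moment $(1+a^2/2)^{n-1}$. Thus
\[
\E_0\Bigl(\frac1{p-1}\sum_{j=2}^p\mathcal L_j-1\Bigr)^2
\le\frac{e^{a^2n/2}}{p-1}\to0
\]
along the subsequence. By equivariance, $\hat\theta_n$ has the same law
under $P_2$ as under the uniform mixture of $P_2,\dots,P_p$. Its limits
under $P_0$ and $P_2$ must therefore agree, a contradiction.

\emph{The moments.} Suppose that $\varphi$ is bounded. We combine hidden
tails, as in Bahadur and Savage (1956), with a construction along a
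subsequence, as in Ritov and Bickel (1990). Let the pairs $(Z_{t-1},X_t)$
be i.i.d.\ with $Z_{t-1}=(1,1/J_t,0,\dots)$ and $\Prob(J_t=i)=2^{-i}$,
$i\ge1$. This design satisfies Assumption \ref{as:model}(ii). We construct
laws $P^{(j)}$ of one pair under which, given $J_t=i$,
\[
X_t=m_j+\tau_iG+\zeta_i .
\]
Here $G$ is standard normal, $0<\tau_i\le1$, and $\zeta_i$ is independent
of $G$, with mean zero and variance $1-\tau_i^2$. Start with $m_0=n_0=1$
and all $\tau_i=1$.

Given $P^{(j-1)}$ and $n_{j-1}$, put $\underline\tau=\min_i\tau_i>0$ and
$K_j=j^2/(2\underline\tau^2)$. Choose an unmodified cell $i$ of probability
\[
\pi\le\min\{1/(2j^3),\ 2^{-j-1}/n_{j-1}\},
\]
and choose $\tau\in(0,1/2]$ with $2\tau^2/\pi\le e^{-j(K_j+1)}$. Obtain $P'$
from $P^{(j-1)}$ by changing the law in this cell to
$\mathcal N(m_{j-1},\tau^2)$. Under $P'$, we have $\Sigma\le\tau^2/\pi$.
By (a), we can choose $n_j>n_{j-1}$ so large that
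\[
E_j=\{\sqrt{n_j}\,|\hat\theta_{n_j}-m_{j-1}|>1\}
\quad\text{satisfies}\quad P'(E_j)\le e^{-j(K_j+1)},
\]
and that $\eta:=j/\sqrt{n_j}\le\underline\tau\,2^{-j-1}/n_{j-1}$. Define
$P^{(j)}$ by setting $m_j=m_{j-1}+\eta$ and $\tau_i=\tau$, and letting
$\zeta_i$ be the centered variable with values $-\eta$ and
$(1-\tau^2)/\eta$. Its variance is $1-\tau^2$, and the second value has
probability at most $2\eta^2$.

Let $P''$ be $P^{(j)}$ with $\zeta_i$ replaced by the constant $-\eta$. For
samples of size $n_j$, these two laws are within $2n_j\pi\eta^2\le1/j$ in
total variation. Moreover, $P''$ agrees with $P'$ in cell $i$ and is
shifted by $\eta$ in all other cells. By the Gaussian components, the
Kullback--Leibler divergence between their sample laws is at most $K_j$.
The data processing inequality gives
\[
P''(E_j)\le\frac{K_j+\log2}{j(K_j+1)}\le\frac1j,
\qquad\text{so}\qquad P^{(j)}(E_j)\le\frac2j .
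\]

For one pair,
$\TV(P^{(j)},P^{(j-1)})\le\pi+\eta/\underline\tau\le2^{-j}/n_{j-1}$. Each
cell is modified at most once, so the limit $P^{(\infty)}$ has conditional
mean $m_\infty=\lim m_j$ and conditional variance one. It satisfies
$P^{(\infty)}(E_j)\le2/j+2^{-j}\to0$. Outside $E_j$, however,
$\sqrt{n_j}(m_\infty-\hat\theta_{n_j})\ge j-1$. Thus the estimator is not
even $\sqrt n$-consistent under $P^{(\infty)}$, contrary to (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ar}]
Part (i) is immediate. For (ii), we show that the entries of $V_n-\E V_n$
tend to zero uniformly in probability. Truncate the moving average
representation of $X_t$ at order $q$, with remainder $X_t^{(q)}$. Every
column then changes in mean square by at most
$n^{-1}\sum_{t=1-p}^n(X_t^{(q)})^2$. Since $p=O(n)$, the expectation of
this bound vanishes as $q\to\infty$, uniformly in $n$.

It thus suffices to treat $n^{-1}\sum_{t=1}^nu_{t-i}u_{t-j}$ for
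$i\le j\le p+q$. For $i=j$, uniform convergence follows from the ergodic
theorem in both time directions. For $i<j$, these are $O(n^2)$ martingale
transforms of $u$ over a common interval of length $O(n)$. Their
predictable coefficients have sums of squares that are uniformly $O_p(n)$.
The proof of \eqref{maximal}, with $M=\sqrt n$, shows that their maximum is
$o_p(1)$.

By the spectral density formula, the eigenvalues of $\E V_n$ are at least
$\E u_t^2/(1+\|\theta_0\|_1)^2$. On the cone defining $F_\infty$, we have
$\|v\|_1^2\le4s|v|^2$ and $\|v_{T_0}\|_1\|v\|_\infty\le\sqrt s|v|^2$. This
proves (ii).
\end{proof}

\subsection{Proofs for Section 4}\label{sub:proof4}

\begin{proof}[Proof of Theorem \ref{thm:diff}]
\emph{Step 1: Selection.} Split $\psi_n(\theta_0)$ into its drift and
martingale parts. By the Cauchy--Schwarz inequality and conditions (i) and
(ii), the drift part is $O_p(\sqrt\Delta)$ in the $l_\infty$ norm. The
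$j$th martingale part is $t_n^{-1}$ times a continuous local martingale
with quadratic variation at most
\[
t_n\Bigl(\frac1n\sum_{i<n}Z_{t_i,j}^4\Bigr)^{1/2}
\Bigl(\frac1{t_n}\int_0^{t_n}\sigma_t^4dt\Bigr)^{1/2},
\]
which is $O_p(t_n)$ uniformly in $j$. The exponential inequality for
continuous local martingales and a union bound give
$\|\psi_n(\theta_0)\|_\infty=O_p(\rho_n)$. As in Theorem \ref{thm:select},
$\Prob(\hat T_n=T_0)\to1$. Condition (ii) also implies $\I\succ0$. From
now on, we analyse the estimator computed on $T_0$.

\emph{Step 2: The instruments.} Since $\Delta\log n\to0$,
\[
N/r\to\infty,\qquad N\Delta\to0,\qquad N/n\to0 .
\]
A measurable stationary process with finite fourth moment is continuous in
$L^4$, by continuity of translations in $L^4(\Prob\otimes dt)$ on bounded
intervals. This applies to $D$, $\sigma$ and $D/\sigma^2$. Put
$\xi_l=\int_{t_l}^{t_{l+1}}\sigma_tdW_t$. The Burkholder--Davis--Gundy
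inequality gives $\E\xi_l^4=O(\Delta^2)$, and hence
$\E|\Delta^2Y_l^2-\xi_l^2|=O(\Delta^{3/2})$. The variables
$\xi_l^2-\int_{t_l}^{t_{l+1}}\sigma_t^2dt$ are martingale differences.
Therefore
\[
\sup_i\E|\hat\sigma_i^2-\sigma_{t_i}^2|
\le O(\sqrt\Delta+N^{-1/2})
+\sup_{h\le N\Delta}\E|\sigma_h^2-\sigma_0^2|\to0 .
\]
Since $\hat\sigma_i^2\wedge\sigma_t^2\ge c$ and the $|D_t|^4$ are uniformly
integrable,
\begin{equation}\label{instrument}
\sup_i\ \sup_{0\le t-t_i\le2N\Delta}
\|A_i-D_t/\sigma_t^2\|_{L^4}\to0 .
\end{equation}
As $(b_j)$ is a probability vector, it follows that
$J_n-t_n^{-1}\int_0^{t_n}D_tD_t^\top\sigma_t^{-2}dt\to0$ in $L^1$. The
ergodic theorem gives $J_n\to^p\I$.

\emph{Step 3: The leading term.} Put
$e_i=\mathcal Q(x\mapsto S_{t_{i+N}+x\Delta})$. For $t\in(t_l,t_{l+1}]$,
put $\bar A_t=\sum_ja_jA_{l-N-j}$, where $A_i=0$ outside its range. Then
\begin{equation}\label{decomp}
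J_n\sqrt{t_n}(\tilde\theta_{nT_0}-\theta_{0T_0})
=\frac1{\sqrt{t_n}}\int_0^{t_n}\bar A_t\sigma_tdW_t
+\frac\Delta{\sqrt{t_n}}\sum_iA_ie_i .
\end{equation}
The process $\bar A$ is predictable and bounded in $L^4$. Outside a set of
times of length $O(N\Delta)$, it is a convex combination of instruments
covered by \eqref{instrument}. By the It\^o isometry and H\"older's
inequality, the first term of \eqref{decomp} equals
$t_n^{-1/2}\int_0^{t_n}\sigma_t^{-1}D_tdW_t+o_p(1)$. It converges to
$\mathcal N_s(0,\I)$ by the martingale central limit theorem.

\emph{Step 4: The discretization error.} Put $\bar e_i=\E[e_i|\F_{t_i}]$.
By Lemma \ref{lem:quad}, $\|e_i\|_{L^4}\le2\|S_0\|_{L^4}$. The vectors
$A_i(e_i-\bar e_i)$ are thus bounded in $L^2$. They are orthogonal when
their indices differ by at least $N+r$, so
\[
\E\Bigl|\frac\Delta{\sqrt{t_n}}\sum_iA_i(e_i-\bar e_i)\Bigr|^2
=O\{(N+r)\Delta\}\to0 .
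\]
The part of \eqref{decomp} containing $\bar e_i$ has $L^1$ norm
$O(\sqrt{t_n}\sup_i\|\bar e_i\|_{L^2})$. Expand
$h\mapsto\E[S_{t_i+h}|\F_{t_i}]$ to degree $r-1$ about $h=N\Delta$. By
(iii), the remainder on $[N\Delta,(N+r)\Delta]$ has $L^2$ norm at most
$K(Kr/N)^r$. The functional $\mathcal Q$ annihilates the Taylor polynomial.
Hence, for large $n$,
\[
\|\bar e_i\|_{L^2}\le2K(Kr/N)^r\le2Ke^{-r}\le2K/n=o(t_n^{-1/2}).
\]
Without (iii), condition (i) gives
$\|\bar e_i\|_{L^2}\le2K\sqrt{r\Delta}$. This is $o(t_n^{-1/2})$ when
$n\Delta^2\log n\to0$. In either case, the last term of \eqref{decomp} is
$o_p(1)$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:difflower}]
Sufficiency in (i) follows from Theorem \ref{thm:diff}. Suppose that
$\Delta\log n\not\to0$. Since $\Delta\log\Delta\to0$, we may work along a
subsequence on which $\Delta\log t_n$ is bounded away from zero. For (ii),
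we keep the whole sequence. Put
\[
m=\Bigl\lfloor\frac{\log t_n}{4C_0}\Bigr\rfloor,\qquad
\kappa=\frac{m\Delta}2,\qquad \kappa_*=\liminf_n\kappa\in(0,\infty].
\]
Note that $1/\Delta=O(\log t_n)$. Give $\mathcal M$ the metric
$|\theta-\theta'|+|\sigma^2-\sigma'^2|+\int\lambda\,d|\mu-\mu'|$. It is an
open subset of a complete metric space, and hence a Baire space.

Fix $(\theta,\sigma^2,\mu)\in\mathcal M$ and $d>0$. Put
$\eta=d/\sqrt{t_n}$ and $\theta'=\theta+\eta$. In Steps 1--3, we construct
two sequences converging to this point of $\mathcal M$, with drift
parameters $\theta$ and $\theta'$, whose sample laws $P_1$ and $P_2$ satisfy
\begin{equation}\label{tv}
\limsup_n\TV(P_1,P_2)
\le2\Phi\Bigl(\frac d2\sqrt{\I-\sigma^{-2}\tanh\kappa_*}\Bigr)-1 .
\end{equation}

\emph{Step 1: An intermediate law.} Define
\[
\tilde U_t=U_t-\frac{U_{t-\kappa}+U_{t+\kappa}}{2\cosh\kappa}.
\]
The function $\Cov(\tilde U_0,U_t)$ is even and vanishes for
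$|t|\ge\kappa$. Consequently,
$\Var\tilde U_0=\Cov(\tilde U_0,U_0)=\tanh\kappa$, and
$\Cov(\tilde U_0,\tilde U_t)=0$ for $|t|\ge2\kappa$.

For measures $\mu_1\to\mu$ chosen in Step 2, let $P_1$ correspond to
$(\theta,\sigma^2,\mu_1)$. Let $Q$ be the sample law with the same $Z$ and
\[
dX_t=(\theta'Z_t-\eta\tilde U_t)dt+\sigma dW_t .
\]
Given the paths of $U$ and $Z$, the two laws of $X$ differ by a
Cameron--Martin shift. Their total variation distance is
$2\Phi(\sqrt v/2)-1$, where
$v=\eta^2\sigma^{-2}\int_0^{t_n}(Z_t-\tilde U_t)^2dt$. This expression is
concave in $v$, and
$\E v=d^2\sigma^{-2}(1+\int d\mu_1-\tanh\kappa)$. By Jensen's inequality,
\eqref{tv} holds with $Q$ in place of $P_2$.

\emph{Step 2: Matching the covariances.} The data
$(Z_{t_0},\dots,Z_{t_n},Y_0,\dots,Y_{n-1})$ are centered Gaussian. Under all
laws considered, $\Cov(Z_0,Y_j)=\Cov(Z_0,Y_{-1-j})$ in the stationary
extension. The covariance matrix is thus determined by $\Var Y_0$ and by
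\[
\gamma_{0j}=\Cov(Z_0,Z_{t_j}),\quad\gamma_{1j}=\Cov(Z_0,Y_j),\quad
\gamma_{2j}=\Cov(Y_0,Y_{j+1}),\qquad j\ge0 .
\]
At the point $(\theta',\sigma^2,\mu_1)$, direct integration gives
\begin{equation}\label{cov}
\gamma_{lj}=\theta'^{\,l}\int\chi(\lambda\Delta)^le^{-j\lambda\Delta}
(\delta_1+\mu_1)(d\lambda),
\end{equation}
where $\delta_1$ is the unit mass at one. Under $Q$, these values change by
$\theta'^{\,l}y_{lj}$, for numbers $y_{lj}$ that involve only the
covariances of $U$ and $\tilde U$. In particular, the $y_{lj}$ do not
depend on $\mu_1$. They vanish for $j\ge m$, since $2\kappa=m\Delta$. Also
$|y_{lj}|\le2\eta+\eta^2\le3\eta$ for large $n$.

Apply Lemma \ref{lem:moment} to $y/(3\eta)$, and substitute
$x=\lambda\Delta$. We obtain a signed measure $\nu=\nu^+-\nu^-$ on
$[1/\Delta,2/\Delta]$, of total variation at most $3\eta t_n^{1/4}$, with
\begin{equation}\label{match}
\sum_{l,j}\Bigl|\int\chi(\lambda\Delta)^le^{-j\lambda\Delta}d\nu
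-y_{lj}\Bigr|\le3\eta e^{-m}.
\end{equation}
Take $\mu_1=\mu+\nu^-$. Let $P_2$ correspond to
$(\theta',\sigma_2^2,\mu+\nu^+)$, where $\sigma_2^2$ is chosen so that
$\Var Y_0$ is the same under $P_2$ and $Q$. The Brownian part contributes
$\sigma_2^2/\Delta$ to this variance, so
$\sigma_2^2-\sigma^2=O(\Delta t_n^{-1/4})$. Also
$\int\lambda\,d|\nu|=O(t_n^{-1/4}/\Delta)\to0$. Both parameter sequences
therefore converge to $(\theta,\sigma^2,\mu)$, and they lie in $\mathcal M$
for large $n$.

\emph{Step 3: The distance between $P_2$ and $Q$.} Let $\Gamma_2$ and
$\Gamma_Q$ be their covariance matrices. By \eqref{cov} and \eqref{match},
every row of the difference has $l_1$ norm $O(\eta e^{-m})$. Hence
\[
|\Gamma_Q-\Gamma_2|=O(\sqrt n\,\eta e^{-m})=O(\Delta^{-1/2}e^{-m}).
\]
To bound $\Gamma_2$ from below, let $\bar U_i$ be the average of $U$ over
$[t_i,t_{i+1}]$. For real vectors $v$ and $w$, independence gives
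\[
\Var_{P_2}\Bigl(\sum v_iZ_{t_i}+\sum w_iY_i\Bigr)\ge
\Var\Bigl(\sum v_iU_{t_i}+\theta'\sum w_i\bar U_i\Bigr)+\frac{|w|^2}\Delta .
\]
The spectral densities of $(U_{t_i})$ and of $U$ give
$\Var\sum v_iU_{t_i}\ge\tanh(\Delta/2)|v|^2$ and
$\Var\sum w_i\bar U_i\le2|w|^2/\Delta$. Thus $\tanh(\Delta/2)|v|^2$ is at
most $16$ times the right side above. The smallest eigenvalue of $\Gamma_2$
is therefore at least a constant multiple of $\Delta$, and
\[
|\Gamma_2^{-1/2}(\Gamma_Q-\Gamma_2)\Gamma_2^{-1/2}|
=O(\Delta^{-3/2}e^{-m})\to0 .
\]
The Gaussian formula for the Kullback--Leibler divergence and Pinsker's
inequality give $\TV(P_2,Q)\to0$. This proves \eqref{tv}.

\emph{Step 4: Proof of (ii).} Here $\kappa_*=\infty$. Take $\mu=0$ and
$d=2x$. Then \eqref{tv} gives $\TV(P_1,P_2)\to0$. The events
$\{\sqrt{t_n}|\hat\theta_n-\theta|<x\}$ and
$\{\sqrt{t_n}|\hat\theta_n-\theta'|<x\}$ are disjoint, which proves (ii).

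\emph{Step 5: Necessity in (i).} Choose $\alpha>0$ such that
\[
\Phi\bigl(\tfrac12\sqrt y\bigr)
-\Phi\Bigl(\tfrac12\sqrt{y-\tfrac12\tanh\kappa_*}\Bigr)>\alpha
\quad\text{for all }y\in[1/2,2].
\]
Suppose that $\hat\theta_n$ has the efficient limit at every point of
$\mathcal M$. Let $\mathcal M_q$ be the set of points at which
\[
\sup_x\bigl|\Prob(\hat\theta_n\le x)
-\Phi\bigl(\sqrt{t_n\I}\,(x-\theta)\bigr)\bigr|\le\alpha
\quad\text{for all }n\ge q .
\]
These sets cover $\mathcal M$. They are closed, because for fixed $n$ the
sample law is a nondegenerate Gaussian law, continuous in total variation
as a function of the parameter. By Baire's theorem, some $\mathcal M_q$ has
an interior point. Carry out the construction at this point with $d=1$.
Both perturbed points eventually belong to $\mathcal M_q$, so the event
$\{\hat\theta_n\le\theta+\eta/2\}$ shows that
\[
\liminf_n\TV(P_1,P_2)\ge2\Phi\bigl(\tfrac12\sqrt\I\bigr)-1-2\alpha .
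\]
Since $\sigma^2<2$, this contradicts \eqref{tv} and the choice of $\alpha$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Amorino, C., F. Pina and M. Podolskij (2024). Sampling effects on
Lasso estimation of drift functions in high-dimensional diffusion
processes. Preprint.
\item Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain
statistical procedures in nonparametric problems.
\emph{Ann. Math. Statist.} 27.
\item Cand\`es, E. and T. Tao (2007). The Dantzig selector: statistical
estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35.
\item Cesa-Bianchi, N. and G. Lugosi (2006). \emph{Prediction, Learning,
and Games}. Cambridge University Press.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with
conditional moment restrictions. \emph{J. Econometrics} 34.
\item Fujimori, K. and K. Tsukuda (2024). Two step estimations via the
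Dantzig selector for models of stochastic processes with high-dimensional
parameters. arXiv:2404.00888.
\item Gauss, J. and T. Nagler (2024). Asymptotics for estimating a
diverging number of parameters -- with and without sparsity.
arXiv:2411.17395.
\item Godambe, V. P. (1985). The foundations of finite sample estimation in
stochastic processes. \emph{Biometrika} 72.
\item Gy\"orfi, L. and G. Ottucs\'ak (2007). Sequential prediction of
unbounded stationary time series. \emph{IEEE Trans. Inform. Theory} 53.
\item Hidalgo, J. (1992). Adaptive estimation in time series regression
models with heteroskedasticity of unknown form. \emph{Econometric Theory} 8.
\item Kessler, M. (1997). Estimation of an ergodic diffusion from discrete
observations. \emph{Scand. J. Statist.} 24.
\item Kristensen, D. (2010). Pseudo-maximum likelihood estimation in two
classes of semiparametric diffusion models. \emph{J. Econometrics} 156.
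\item Kuersteiner, G. M. (2002). Efficient IV estimation for autoregressive
models with conditional heteroskedasticity. \emph{Econometric Theory} 18.
\item Li, J., V. Todorov and G. Tauchen (2017). Adaptive estimation of
continuous-time regression models using high-frequency data.
\emph{J. Econometrics} 200.
\item Mahdavi, M., R. Jin and T. Yang (2012). Trading regret for
efficiency: online convex optimization with long term constraints.
\emph{J. Mach. Learn. Res.} 13.
\item Marushkevych, D., F. Pina and M. Podolskij (2025). Consistent support
recovery for high-dimensional diffusions. arXiv:2501.16703.
\item Nishiyama, Y. (2009). Asymptotic theory of semiparametric
$Z$-estimators for stochastic processes with applications to ergodic
diffusions and time series. \emph{Ann. Statist.} 37.
\item Ritov, Y. and P. J. Bickel (1990). Achieving information bounds in
non and semiparametric models. \emph{Ann. Statist.} 18.
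\item Robinson, P. M. (1987). Asymptotically efficient estimation in the
presence of heteroskedasticity of unknown form. \emph{Econometrica} 55.
\item Schoenberg, I. J. (1946). Contributions to the problem of
approximation of equidistant data by analytic functions.
\emph{Quart. Appl. Math.} 4.
\item Sharpnack, J. and M. Kolar (2014). Mean and variance estimation in
high-dimensional heteroscedastic models with non-convex penalties.
arXiv:1410.7874.
\item S\"oderstr\"om, T., H. Fan, B. Carlsson and S. Bigi (1997). Least
squares parameter estimation of continuous-time ARX models from
discrete-time data. \emph{IEEE Trans. Automat. Control} 42.
\item Wanner, M. and I. Mezi\'c (2024). On higher order drift and diffusion
estimates for stochastic SINDy. \emph{SIAM J. Appl. Dyn. Syst.} 23.
\item Wefelmeyer, W. (1996). Quasi-likelihood models and optimal inference.
\emph{Ann. Statist.} 24.
\item Zhou, J. and Z. Zhang (2026). Oracle power with a learned covariance
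in high dimensions. arXiv:2604.05055.
\item Zinkevich, M. (2003). Online convex programming and generalized
infinitesimal gradient ascent. \emph{Proc. ICML}.
\end{list}
\end{document}
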